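\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par\nopagebreak\noindent}

\begin{document}

\title{Which service requirements make admission control effective?\\
A potential-theoretic approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a single-server queue whose customers balk according to the workload, a rejection can lead to a higher workload later. Jacobovic and Stiebel proved that if service requirements are independent of customer types, then every admission policy stochastically reduces the workload path until the system first empties.

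We replace independence by a weaker condition on the work brought by joining customers, and we give a companion condition under which dominance holds on the whole time axis. For regular models, which include impatient customers with unbounded patience, each condition is also necessary if dominance is to survive the addition of an independent deadline.

Under independence the criterion is explicit. Dominance holds on the whole time axis, for all arrival processes, joining rules and policies, if and only if the service distribution has a concave renewal function.

With homogeneous Poisson arrivals and non-anticipating policies, independence alone yields a weaker comparison at all times: control stochastically reduces the cumulative time spent above every level.
\end{abstract}

\section{Introduction}

An operator who turns a customer away removes some work from the system. If later customers observe the workload before joining, the same action also makes room for work that would otherwise have stayed away. The net effect is therefore unclear.

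Jacobovic and Stiebel \cite{JS} call an admission policy \emph{effective} if the controlled workload process is stochastically smaller than the uncontrolled one on path space. They give two examples of ineffective control. Their main result \cite[Theorem~3]{JS} states that if each customer's service requirement is independent of the customer's type, then dominance holds for the processes stopped at their first visit to zero. This leaves the following question.
\begin{quote}\centering
\emph{How much dependence can be allowed, and when does dominance continue after the system has emptied?}
\end{quote}

We answer it in terms of the law $G_w$ of the service requirement of a customer who joins at workload $w$. Stop the server and let customers join one after another. The workload then follows an increasing Markov chain, which we call the \emph{loading chain}. Our conditions have the following meaning.
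\begin{quote}\centering
\emph{After one rejection and a period of service, the controlled system can reproduce the workload distribution of the uncontrolled system by running the loading chain up to a stopping time.}
\end{quote}
Under independence, and before the system empties, one step of the chain suffices. This is the idea behind the coupling in \cite{JS}, where the controlled queue reuses service requirements that the uncontrolled queue has already received. General stopping times accommodate dependence, and they also accommodate work that was partly completed while the controlled server was idle.

\subsection{Contributions}

\begin{itemize}
\item We give a condition \textbf{(B)} for dominance over the initial busy period, and a condition \textbf{(E)} for dominance on $[0,\infty)$ (Theorem~\ref{thm:main}). Condition \textbf{(B)} is strictly weaker than independence.
\item We prove converses for regular models. If one of the conditions fails, then after adding an independent two-valued deadline, a single rejection destroys the corresponding dominance for some arrival sequence (Theorem~\ref{thm:burst}).
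\item Under independence, we show that all policies are effective, for all arrival processes and joining rules, exactly when the renewal function of the service distribution is concave (Theorem~\ref{thm:renewal}).
\item For two classes with exponential service and unbounded patience, we show that both conditions reduce to the hazard rate order between the patience times (Corollary~\ref{cor:two}).
\item For homogeneous Poisson arrivals and non-anticipating policies, we show that \textbf{(B)} orders the times spent above all levels, jointly over all horizons (Theorem~\ref{thm:poisson}).
\end{itemize}
The converses allow the joining probability to vary. We do not characterize effectiveness for one fixed joining rule, where it may hold for other reasons, as it does when nobody balks.

\subsection{Related literature}

The model and both notions of effectiveness are those of \cite{JS}, which is the closest work. Bodas and Jacobovic \cite{BJ} study time-dependent thinning of Poisson arrivals with arbitrarily dependent service and patience times. They compare workload integrals over the initial busy period of each system, whereas we compare the two systems on a common clock. Bekker, Borst, Boxma and Kella \cite{BBBK} relate the stationary laws of queues with workload-dependent rates. Sonderman \cite{Sonderman} and Whitt \cite{Whitt} show that natural comparisons can fail in queues with finite waiting rooms.

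Brown \cite{Brown} proved that a distribution with decreasing failure rate (DFR) has a concave renewal function, and Yu \cite{Yu} disproved the converse. Lindvall \cite{Lindvall} used DFR service times to obtain monotonicity in time for initially empty multi-server queues.

The order that we use is the classical balayage order of potential theory, whose description by stopping times is due to Rost \cite{Rost}. Propagating a class of test functions and linking two processes by a supermartingale is an established comparison method; see K\"opfer and R\"uschendorf \cite{KR}. The observation specific to our problem is that the subharmonic functions of the loading chain are preserved by every joining probability.

\subsection{Structure of the paper}

Section~\ref{sec:model} describes the model. Section~\ref{sec:effective} recalls the notions of effectiveness and introduces the two conditions. Section~\ref{sec:counter} constructs the counterexamples. Section~\ref{sec:positive} states the positive results and applies them. Section~\ref{sec:proof} proves the two comparison theorems, and Section~\ref{sec:conclusion} concludes.

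\section{Model description}\label{sec:model}

\subsection{Baseline model}

\paragraph*{Primitives.}
The arrival epochs $\cT=(T_n)_{n\ge1}$ form any random sequence with $0=T_0<T_1<T_2<\cdots$ and $T_n\to\infty$. Customer $n$ has a type $Y_n$ and a service requirement $S_n\in(0,\infty)$. These pairs are IID and independent of $\cT$. The type has law $H$, and given $Y_n=y$ the service requirement has law $\Psi(\cdot\,;y)$. We write $G$ for the law of $S_n$ and for its distribution function.

\paragraph*{Workload dynamics.}
The workload $W^x$ is right-continuous, starts at $x\ge0$, and decreases at unit rate while positive. At $T_n$ it jumps by $\Phi(Y_n,W^x_{T_n-})S_n$, where the \emph{joining rule} $\Phi$ is measurable and $\{0,1\}$-valued. Define the joining probability $p$ and a probability kernel $(G_w)_{w\ge0}$ on $(0,\infty)$ by
\[
p(w)=\int\Phi(y,w)H(\dd y),\qquad
p(w)G_w(\dd s)=\int\Phi(y,w)\Psi(\dd s;y)H(\dd y).
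\]
Where $p(w)=0$, any measurable choice of $G_w$ is allowed, and we fix one. Put
\[
Qg(w)=\int g(w+s)G_w(\dd s),\qquad Kg=g+p\,(Qg-g).
\]
Thus $Q$ describes the effect of a joining customer, and $K$ that of an arriving customer.

The independence hypothesis of \cite{JS} is
\begin{itemize}
\item[\textbf{(P2)}] $\Psi(\cdot\,;y)=G$ for every $y$.
\end{itemize}
Under \textbf{(P2)} we take $G_w=G$ for all $w$.

\subsection{Admission-controlled model}

The controlled workload $\hat W^x$ has the same primitives, but a customer enters only if willing to join and admitted. The decision to admit customer $n$ is a measurable function of $\cT$, of $(\hat W^x_t)_{t<T_n}$, and of a fresh independent uniform variable. The policy is \emph{non-anticipating} if this decision depends on $\cT$ only through $T_1,\dots,T_n$.

For bounded Borel $g$, and with $v=\hat W^x_{T_n-}$, we have
\begin{equation}\label{eq:transition}
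\EE\bigl[g(\hat W^x_{T_n})\,\big|\,\cT,(\hat W^x_t)_{t<T_n}\bigr]
=g(v)+\hat p_n\,(Qg-g)(v),\qquad 0\le\hat p_n\le p(v).
\end{equation}
Here $\hat p_n$ is $p(v)$ times the conditional probability of admission. The baseline model is the case $\hat p_n=p(v)$.

\begin{remark}
In \cite{JS}, the IID assumption is replaced by slightly weaker conditional assumptions. These also give \eqref{eq:transition}, and hence the same workload laws.
\end{remark}

\subsection{Deadlines and regularity}

To \emph{add an independent deadline} is to give the customers IID variables $Y_n'\in[0,\infty]$, independent of everything else, and to replace $\Phi(Y_n,w)$ by $\Phi(Y_n,w)\one_{\{Y_n'\ge w\}}$ in both systems. The result is again a model of the above form. Its joining probability is $p(w)\PP(Y_1'\ge w)$, and its kernel $(G_w)$ is unchanged.

\begin{definition}
The model is \emph{regular} if $p(0)=1$, $p$ is bounded away from zero on bounded sets, and $w\mapsto p(w)G_w$ is left-continuous in total variation.
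\end{definition}

\begin{example}\label{ex:patience}
Suppose that a customer joins if and only if the workload does not exceed the customer's patience $Y\in[0,\infty]$. Then $p(w)G_w=\PP(Y\ge w,\,S\in\cdot)$. If $\PP(Y\ge w)>0$ for all $w$, the model is regular, whatever the dependence between $Y$ and $S$.
\end{example}

Regularity is not assumed in the comparison theorems.

\section{Effective admission control}\label{sec:effective}

\subsection{Stochastic comparison on path space}

Let $\tau_x=\inf\{t\ge0:W^x_t=0\}$ and $V^x_t=W^x_{t\wedge\tau_x}$. Define $\hat V^x$ from $\hat W^x$ in the same way. For processes with paths in $\mathcal D([0,\infty))$, write $\hat X\preceq_{\rm st}X$ if $\EE f(\hat X)\le\EE f(X)$ for all nonnegative measurable $f$ that are nondecreasing in the pointwise order.

\begin{definition}[\cite{JS}]
A policy is \emph{effective} if $\hat W^x\preceq_{\rm st}W^x$. It is \emph{initially busy-period effective} if $\hat V^x\preceq_{\rm st}V^x$.
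\end{definition}

\subsection{The loading chain}

The \emph{loading chain} is the strictly increasing Markov chain with kernel $Q$. Its potential kernel is $U=\sum_{n\ge0}Q^n$. For an initial law $\mu$, the expected number of visits to a set $A$ is $\mu U(A)$, and we denote the probability of at least one visit by $\pi_\mu(A)$. We write $\mu g=\int g\,\dd\mu$.

Let $\cS$ be the set of bounded Borel functions $g$ on $[0,\infty)$ with $g\le Qg$. The \emph{balayage order} on probability measures is defined by
\[
\mu\prec\nu\quad\Longleftrightarrow\quad \mu g\le\nu g\ \text{ for all }g\in\cS .
\]
It implies the usual stochastic order, because $\cS$ contains all bounded nondecreasing functions. An arrival need not preserve the usual stochastic order, but the next lemma shows that it always preserves $\prec$.

\begin{lemma}\label{lem:K}
If $g\in\cS$, then $g\le Kg\le Qg$ and $Kg\in\cS$.
\end{lemma}

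\begin{proof}
The inequalities hold because $0\le p\le1$. They give $Q(Kg)\ge Qg\ge Kg$.
\end{proof}

The following facts are standard, and we include their short proof.

\begin{lemma}\label{lem:potential}
Suppose that the model is regular or satisfies \textbf{(P2)}.
\begin{enumerate}
\item[(a)] For every $c<\infty$, the function $U(\cdot,[0,c])$ is bounded.
\item[(b)] $\mu\prec\nu$ if and only if $\nu U\le\mu U$ as measures.
\item[(c)] Divide a bounded half-open interval $I$ into $2^k$ equal intervals $I_{k,j}$ of the same kind. Then $\mu U(I)=\lim_{k\to\infty}\sum_j\pi_\mu(I_{k,j})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) There is $\eta>0$ with $G_w((\eta,\infty))\ge1/2$ for all $w\le c$. This is clear under \textbf{(P2)}, and in a regular model it follows from $p(w)G_w\le G$. Hence the expected number of visits to a subinterval of $[0,c]$ of length at most $\eta$ is at most $2$.

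(b) For bounded Borel $A$, the function $g=-U(\cdot,A)$ is bounded and satisfies $Qg=g+\one_A$. So $\mu\prec\nu$ implies $\nu U\le\mu U$. Conversely, let $g\in\cS$ and $f=(\|g\|_\infty-g)\one_{[0,c]}$. Since the chain increases, $Qf\le f$. By (a), $Q^nf\to0$, so $f=U(f-Qf)$. Therefore $\nu U\le\mu U$ gives $\nu f\le\mu f$. Letting $c\to\infty$ yields $\mu g\le\nu g$.

(c) The chain never repeats a state. The number of visited intervals $I_{k,j}$ therefore increases with $k$ to the number of visits to $I$, and monotone convergence applies.
\end{proof}

\subsection{Two conditions}

For $w\ge0$ and $u>0$, put
\[
\mu_{w,u}=\delta_{(w-u)^+},\qquad
\nu_{w,u}=\text{the law of }(w+S-u)^+\text{, where }S\sim G_w .
\]
These are the workload laws $u$ time units after a willing customer who found workload $w$ was rejected or admitted, respectively, if nobody arrives in between. Our conditions are:
\begin{itemize}
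\item[\textbf{(B)}] $\mu_{w,u}\prec\nu_{w,u}$ whenever $0<u\le w$.
\item[\textbf{(E)}] $\mu_{w,u}\prec\nu_{w,u}$ whenever $u>0$ and $w\ge0$.
\end{itemize}
They depend only on $(G_w)$. In the setting of Lemma~\ref{lem:potential}, condition \textbf{(B)} reads
\[
\int U(v+s,\cdot)\,G_w(\dd s)\le U(v,\cdot),\qquad 0\le v<w .
\]

\begin{remark}\label{rem:P2}
Under \textbf{(P2)} and for $u\le w$, we have $\nu_{w,u}g=Qg(w-u)$. Hence \textbf{(P2)} implies \textbf{(B)}.
\end{remark}

\begin{remark}
In the setting of Lemma~\ref{lem:potential}, Rost's theorem \cite{Rost} says that $\nu U\le\mu U$ exactly when the chain started from $\mu$ has law $\nu$ at some randomized stopping time. This is the interpretation given in the introduction. Our proofs do not use it.
\end{remark}

\section{Counterexamples}\label{sec:counter}

\subsection{One rejection followed by a burst of arrivals}

A rapid burst of arrivals runs the loading chain, and a deadline stops it above a prescribed level. Together they detect any failure of the balayage order.

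\begin{theorem}\label{thm:burst}
Suppose that the model is regular and that \textbf{(E)} fails. Then there are an independent deadline with two values, an initial workload $x>0$, a deterministic arrival sequence and numbers $t,a>0$ such that, once the deadline is added, the policy that rejects only the first customer satisfies
\[
\PP(\hat W^x_t>a)>\PP(W^x_t>a).
\]
If \textbf{(B)} fails, these can be chosen so that also $\PP(\hat V^x_t>a)>\PP(V^x_t>a)$.
\end{theorem}

\begin{proof}
Choose $w,u$ such that $\mu=\mu_{w,u}$ and $\nu=\nu_{w,u}$ satisfy $\mu\not\prec\nu$. If \textbf{(B)} fails, choose them with $u\le w$.

\step{Step 1: Choice of levels.}
We have $\nu U(\{0\})=\nu(\{0\})\le\mu(\{0\})=\mu U(\{0\})$, because $\nu$ charges $0$ only if $\mu=\delta_0$. By Lemma~\ref{lem:potential}(b), the inequality $\nu U\le\mu U$ must fail on $(0,\infty)$. Both measures are locally finite, so it fails on a bounded interval that is open on the left and closed on the right. By Lemma~\ref{lem:potential}(c), there are $0\le c<a$ with
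\begin{equation}\label{eq:hit}
\pi_\nu((c,a])>\pi_\mu((c,a]).
\end{equation}

\step{Step 2: Choice of the deadline.}
Let the deadline equal $\infty$ with probability $\theta$, and $c$ otherwise. The joining probability becomes $p_\theta=p\,(\one_{[0,c]}+\theta\one_{(c,\infty)})$. Let $K_\theta$ be the corresponding arrival kernel, and let $f=\one_{(a,\infty)}$.

The chain with kernel $K_0$ follows the loading chain, with finite holding times, and stays forever at its first value above $c$. It reaches this value almost surely, by Lemma~\ref{lem:potential}(a). The value exceeds $a$ exactly when the loading chain misses $(c,a]$. Thus $\mu K_0^mf\to1-\pi_\mu((c,a])$ as $m\to\infty$, and similarly for $\nu$. For fixed $m$, we have $K_\theta^mf\to K_0^mf$ uniformly as $\theta\downarrow0$. By \eqref{eq:hit}, we can fix $m\ge1$ and then $\theta\in(0,1)$ such that
\begin{equation}\label{eq:gap}
\mu K_\theta^mf>\nu K_\theta^mf .
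\end{equation}

\step{Step 3: Choice of the arrivals.}
Take $x=w+1$, $T_1=1$ and $T_{1+j}=1+u+(j-1)\varepsilon$ for $1\le j\le m$. Continue with unit spacing, and put $t=T_{m+1}$. Just before $T_2$, the controlled workload has law $\mu$. The uncontrolled workload has law $(1-p_\theta(w))\mu+p_\theta(w)\nu$. With $D_\varepsilon g(v)=g((v-\varepsilon)^+)$, we obtain
\begin{equation}\label{eq:difference}
\PP(\hat W^x_t>a)-\PP(W^x_t>a)=p_\theta(w)\,(\mu-\nu)K_\theta(D_\varepsilon K_\theta)^{m-1}f .
\end{equation}

For uniformly bounded Borel functions, write $g_\varepsilon\rightsquigarrow g$ if $g_\varepsilon(v_\varepsilon)\to g(v)$ whenever $0\le v_\varepsilon\le v$ and $v_\varepsilon\to v$ as $\varepsilon\downarrow0$. Since $f$ is left-continuous, $f\rightsquigarrow f$. If $g_\varepsilon\rightsquigarrow g$, then clearly $D_\varepsilon g_\varepsilon\rightsquigarrow g$. We also have $K_\theta g_\varepsilon\rightsquigarrow K_\theta g$. Indeed, the jump law $\Gamma_v=p_\theta(v)G_v+(1-p_\theta(v))\delta_0$ is left-continuous in total variation, so
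\[
K_\theta g_\varepsilon(v_\varepsilon)=\int g_\varepsilon(v_\varepsilon+s)\Gamma_v(\dd s)+o(1)\longrightarrow K_\theta g(v)
\]
by dominated convergence. It follows that \eqref{eq:difference} converges to $p_\theta(w)(\mu-\nu)K_\theta^mf$, which is positive by \eqref{eq:gap}. A small $\varepsilon$ proves the first assertion.

\step{Step 4: The stopped processes.}
Let $u\le w$. Both workloads are positive on $[0,T_2)$. They are also positive at $T_2$ almost surely, because $p_\theta(0)=1$, and their laws at $T_2$ do not depend on $\varepsilon$. Hence
\[
\PP(V^x_t\ne W^x_t)\le\PP\bigl(W^x_{T_2}\le(m-1)\varepsilon\bigr)\longrightarrow0,
\]
and likewise in the controlled system. The difference for the stopped processes therefore has the same positive limit.
\end{proof}

\subsection{Delayed opening of a loss system}

Under \textbf{(P2)}, the loading chain is a random walk. Put
\[
R=\sum_{n\ge0}G^{*n},\qquad M(t)=R([0,t]),
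\]
so that $\mu U=\mu*R$ and $M$ is the renewal function of $G$. Concavity of $M$ on $[0,\infty)$ is equivalent to
\begin{equation}\label{eq:shift}
R(A+u)\le R(A)\qquad\text{for all Borel }A\subset(0,\infty)\text{ and }u\ge0 .
\end{equation}
Indeed, concavity gives \eqref{eq:shift} for intervals $(a,b]$, and hence for Borel sets. Conversely, \eqref{eq:shift} gives midpoint concavity, which suffices because $M$ is right-continuous.

\begin{theorem}\label{thm:loss}
Suppose that \textbf{(P2)} holds and that $M$ is not concave. Consider the $\mathrm{M/G/1/1}$ loss system, that is, $\Phi(y,w)=\one_{\{w=0\}}$ with Poisson arrivals of rate $\lambda$, and let $x=1$. There is $u>0$ such that the policy that rejects exactly the arrivals before time $1+u$ is ineffective for all sufficiently large $\lambda$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:shift} fails for some interval $[a,b)$ with $0<a<b<\infty$. By Lemma~\ref{lem:potential}(c), there are $t,h,u>0$ such that
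\begin{equation}\label{eq:hit2}
\pi_{\delta_0}([t+u,t+u+h))>\pi_{\delta_0}([t,t+h)).
\end{equation}
Let $L^\lambda$ be the workload of the uncontrolled loss system started empty. Construct it from IID service times with partial sums $\Sigma_n$ and from idle periods $E_n/\lambda$, where the $E_n$ are independent standard exponential variables. Fix $s>0$ and let $k=\min\{n:\Sigma_n\ge s\}$. Almost surely, for all large $\lambda$, the $k$-th service is in progress at time $s$, and
\[
L^\lambda_s=\Sigma_k-s+(E_1+\dots+E_k)/\lambda .
\]
The right side decreases to $\Sigma_k-s$, so $\PP(L^\lambda_s<h)\to\pi_{\delta_0}([s,s+h))$.

Now $W^1_{1+u+t}$ has the law of $L^\lambda_{t+u}$, while $\hat W^1_{1+u+t}$ has the law of $L^\lambda_t$. By \eqref{eq:hit2}, $\PP(\hat W^1_{1+u+t}\ge h)>\PP(W^1_{1+u+t}\ge h)$ for large $\lambda$.
\end{proof}

\section{Effectiveness under the balayage conditions}\label{sec:positive}

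\subsection{The main result}

\begin{theorem}\label{thm:main}
For every arrival process and every initial workload, the following hold.
\begin{enumerate}
\item[(i)] Under \textbf{(B)}, every admission policy is initially busy-period effective.
\item[(ii)] Under \textbf{(E)}, every admission policy is effective.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofmain}. By Remark~\ref{rem:P2}, part (i) contains \cite[Theorem~3]{JS}. Since a deadline does not change $(G_w)$, Theorems~\ref{thm:burst} and~\ref{thm:main} give the following characterization.

\begin{corollary}\label{cor:iff}
In a regular model, \textbf{(E)} holds if and only if every policy is effective for every arrival process, initial workload and added independent deadline. The same equivalence holds between \textbf{(B)} and initial busy-period effectiveness.
\end{corollary}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses only \eqref{eq:transition}. Under \textbf{(P2)}, it therefore also covers a dispatcher who observes the arriving customer's type, and a second system whose joining probability is pointwise smaller.
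\end{remark}

\subsection{Independent types and service requirements}

\begin{theorem}\label{thm:renewal}
For a distribution $G$ on $(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(a)] The renewal function of $G$ is concave on $[0,\infty)$.
\item[(b)] In every model satisfying \textbf{(P2)} with service distribution $G$, every policy is effective, for every arrival process and initial workload.
\item[(c)] In the $\mathrm{M/G/1/1}$ loss system with $x=1$, rejecting exactly the arrivals before a fixed time is effective, for every such time and every arrival rate.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (c), and (c) implies (a) by Theorem~\ref{thm:loss}. Assume (a). By Theorem~\ref{thm:main}, it suffices to prove \textbf{(E)}. Remark~\ref{rem:P2} covers $u\le w$, so let $b=u-w>0$. Then $\mu_{w,u}=\delta_0$, and $\nu=\nu_{w,u}$ is the law of $(S-b)^+$. By Lemma~\ref{lem:potential}(b), we must show that $\nu*R\le R$.

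At the origin, $(\nu*R)(\{0\})=G(b)\le R(\{0\})$. For bounded Borel $A\subset(0,\infty)$,
\begin{equation}\label{eq:nuR}
(\nu*R)(A)=G(b)R(A)+\int_{(b,\infty)}R(A+b-s)\,G(\dd s).
\end{equation}
The renewal equation $R=\delta_0+G*R$ and two applications of \eqref{eq:shift} give
\begin{align*}
\int_{(b,\infty)}R(A+b-s)\,G(\dd s)
&=R(A+b)-\int_{(0,b]}R(A+b-s)\,G(\dd s)\\
&\le(1-G(b))R(A+b)\le(1-G(b))R(A).
\end{align*}
Substituting in \eqref{eq:nuR} yields $(\nu*R)(A)\le R(A)$.
\end{proof}

\begin{example}
Every DFR distribution, that is, every $G$ for which $\bar G=1-G$ is log-convex, satisfies (a) \cite{Brown}. This includes mixtures of exponentials, and gamma and Weibull distributions with shape at most one. Some distributions that are not DFR also satisfy (a) \cite{Yu}.

In the other direction, (a) implies \textbf{(E)}, and testing \textbf{(E)} on $\one_{(a,\infty)}+\bar G(a)\one_{\{0\}}\in\cS$ gives $\bar G(a+b)\ge\bar G(a)\bar G(b)$ for all $a,b>0$. This fails for deterministic and uniform service times, and for Erlang service times with at least two phases. For these distributions, the restriction to the initial busy period in \cite[Theorem~3]{JS} cannot be removed.
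\end{example}

\subsection{Dependent service and patience times}

Suppose that a customer belongs to class $i\in\{1,2\}$ with probability $\beta_i>0$, and balks as in Example~\ref{ex:patience}. Given the class, service and patience are independent. The service time is exponential with rate $\gamma_i$, where $\gamma_1>\gamma_2$, and the patience satisfies $\bar H_i(w)=\PP(Y\ge w\mid\text{class }i)>0$ for all $w$. This model is regular and violates \textbf{(P2)}.

\begin{corollary}\label{cor:two}
In this model, each of \textbf{(B)} and \textbf{(E)} holds if and only if $\bar H_1/\bar H_2$ is nonincreasing. In particular, every policy is effective if the class with the longer mean service time is the more patient one in the hazard rate order.
\end{corollary}

\begin{proof}
The law $G_w$ is a mixture of the two exponential laws, with weight
\[
\alpha(w)=\frac{\beta_1\bar H_1(w)}{\beta_1\bar H_1(w)+\beta_2\bar H_2(w)}
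\]
on class~1. The stated condition says that $\alpha$ is nonincreasing.

Start the loading chain at $v$, but let its first step be of class~1 with probability $b$. Let $\rho_{v,b}$ be the mean measure of the points visited in $(v,\infty)$. Let $q_b(y)$ be the probability that the step covering level $y\ge v$ is of class~1. By lack of memory, the class of this step is a two-state Markov process in $y$. It moves from 1 to 2 at rate $\gamma_1(1-\alpha(y))$, and from 2 to 1 at rate $\gamma_2\alpha(y)$. Its forward equation is linear and gives
\[
q_b(y)-q_{b'}(y)=(b-b')\exp\Bigl(-\int_v^y\bigl[\gamma_1(1-\alpha(r))+\gamma_2\alpha(r)\bigr]\dd r\Bigr).
\]
The measure $\rho_{v,b}$ has density $\gamma_2+(\gamma_1-\gamma_2)q_b$, which is therefore strictly increasing in $b$.

If $v=w-u\ge0$, then $\mu_{w,u}U=\delta_v+\rho_{v,\alpha(v)}$ and $\nu_{w,u}U=\rho_{v,\alpha(w)}$. By Lemma~\ref{lem:potential}(b), \textbf{(B)} holds exactly when $\alpha$ is nonincreasing.

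Suppose that it is, and let $u>w$. Put $\kappa=G_w((u-w,\infty))$. Conditioning on a service time longer than $u-w$ changes the probability of class~1 to some $b\le\alpha(w)\le\alpha(0)$. Hence
\[
\nu_{w,u}U=(1-\kappa)\,\delta_0U+\kappa\,\rho_{0,b}\le\delta_0U ,
\]
which proves \textbf{(E)}. Finally, \textbf{(E)} always implies \textbf{(B)}.
\end{proof}

\subsection{Poisson arrivals}

Theorem~\ref{thm:loss} shows that path dominance can fail even with Poisson arrivals and independence. In that example, control only postpones congestion. The next theorem shows that cumulative congestion is still reduced. It applies in particular under \textbf{(P2)}, with no condition on $G$.

\begin{theorem}\label{thm:poisson}
Suppose that \textbf{(B)} holds, that $\cT$ is a homogeneous Poisson process, and that the policy is non-anticipating. Then $\hat W^x$ and $W^x$ can be coupled so that, almost surely,
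\[
\int_0^t\phi(\hat W^x_s)\,\dd s\le\int_0^t\phi(W^x_s)\,\dd s
\]
for all $t\ge0$ and all nondecreasing $\phi:[0,\infty)\to[0,\infty)$. If both workloads converge in distribution, then the controlled limit is stochastically no larger than the uncontrolled one.
\end{theorem}

The proof is in Section~\ref{sec:proofpoisson}.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:poisson}}\label{sec:proof}

Both proofs use the following result of Kamae, Krengel and O'Brien \cite{KKO}.

\begin{lemma}\label{lem:KKO}
Let $(\hat X_n)_{n\ge1}$ and $(X_n)_{n\ge1}$ be real random sequences. Suppose that
\[
\EE F(\hat X_1,\dots,\hat X_N)\le\EE F(X_1,\dots,X_N)
\]
for every $N$ and every bounded nondecreasing Borel $F$. Then the sequences can be coupled so that $\hat X_n\le X_n$ for all $n$, almost surely.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We condition on $\cT$, treat the arrival epochs as fixed, and put $u_n=T_n-T_{n-1}$. The two parts are proved together.

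\step{Step 1: The embedded sequences.}
For part (ii), the state space is $[0,\infty)$. Put $X_n=W^x_{T_n}$, $d_u(w)=(w-u)^+$ and $\cC=\cS$.

For part (i), add a state $-1$, with $Q(-1,\cdot)=\delta_{-1}$ and $p(-1)=0$. Put $X_n=W^x_{T_n}$ if $T_n\le\tau_x$, and $X_n=-1$ otherwise. Put $d_u(w)=w-u$ if $w\ge u$, and $d_u(w)=-1$ otherwise. Thus a customer who joins exactly when the workload runs out prolongs the busy period, as the definition of $\tau_x$ requires. Let $\cC$ consist of the real functions that belong to $\cS$ on $[0,\infty)$ and attain their minimum at $-1$.

In both cases, write $D_ug=g\circ d_u$, and define $\hat X_n$ in the same way from the controlled system. The sequence $(X_n)$ is Markov, with $X_0=x$ and transition operators $D_{u_n}K$. By \eqref{eq:transition},
\begin{equation}\label{eq:onestep}
\EE\bigl[g(\hat X_n)\mid\hat X_0,\dots,\hat X_{n-1}\bigr]\le D_{u_n}Kg(\hat X_{n-1}),\qquad g\in\cC .
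\end{equation}
Here $g$ may depend measurably on the conditioning variables. The path under study, $V^x$ in part (i) and $W^x$ in part (ii), equals
\begin{equation}\label{eq:path}
\bigl(X_n-(t-T_n)\bigr)^+\qquad\text{for }T_n\le t<T_{n+1}.
\end{equation}
The same formula holds in the controlled system.

\step{Step 2: Three closure properties.}
First, $K\cC\subset\cC$. This follows from Lemma~\ref{lem:K}, together with $Kg\ge g\ge g(-1)=Kg(-1)$ in part (i).

Second, $D_u\cC\subset\cC$ for $u>0$. Let $g\in\cC$. For all $w$ in part (ii), and for $w\ge u$ in part (i), the hypothesis gives
\[
QD_ug(w)=\nu_{w,u}g\ge\mu_{w,u}g=D_ug(w).
\]
For $w<u$ in part (i), including $w=-1$, the value $D_ug(w)=g(-1)$ is the minimum of $D_ug$. So $QD_ug(w)\ge D_ug(w)$ there as well.

Third, suppose that $h(z;w)$ is bounded and Borel, is nondecreasing in $z$, and belongs to $\cC$ as a function of $w$. Then $g(w)=h(w;w)$ belongs to $\cC$. Indeed, for $w\ge0$,
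\[
Qg(w)=\int h(w+s;w+s)G_w(\dd s)\ge\int h(w;w+s)G_w(\dd s)\ge h(w;w).
\]
In part (i), we also have $h(-1;-1)\le h(-1;w)\le h(w;w)$.

\step{Step 3: Backward induction.}
Fix $N$ and a bounded nondecreasing Borel function $F$ of $N$ variables. We keep the recorded values $z_1,z_2,\dots$ separate from the current state $w$. Set $h_N(z_1,\dots,z_N;w)=F(z_1,\dots,z_N)$. For $n=N,\dots,1$ and $z=(z_1,\dots,z_{n-1})$, set
\[
g_n(z;w)=h_n(z,w;w),\qquad h_{n-1}(z;\cdot)=D_{u_n}Kg_n(z;\cdot).
\]
These functions are bounded and jointly Borel. They are nondecreasing in the recorded values, because $D_u$ and $K$ are positive operators. The function $h_N$ is constant in $w$. By Step~2 and backward induction, every $g_n$ and $h_n$ therefore belongs to $\cC$ as a function of $w$.

\step{Step 4: Comparison.}
Apply \eqref{eq:onestep} to $g_n(\hat X_1,\dots,\hat X_{n-1};\cdot)$. It shows that $h_n(\hat X_1,\dots,\hat X_n;\hat X_n)$, $0\le n\le N$, is a supermartingale. The corresponding uncontrolled sequence is a martingale. Hence
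\[
\EE F(\hat X_1,\dots,\hat X_N)\le h_0(x)=\EE F(X_1,\dots,X_N).
\]
By Lemma~\ref{lem:KKO}, we can couple the sequences so that $\hat X_n\le X_n$ for all $n$. By \eqref{eq:path}, the paths are then ordered at all times. This proves the required inequality for every nonnegative nondecreasing measurable path functional, conditionally on $\cT$. Integrating over the law of $\cT$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:poisson}}\label{sec:proofpoisson}

Let $\lambda$ be the arrival rate. Put $O(t,a)=\int_0^t\one_{\{W^x_r>a\}}\dd r$, and define $\hat O$ in the same way from $\hat W^x$. Fix pairs $(t_i,a_i)\in[0,\infty)^2$, $1\le i\le d$, and a bounded nondecreasing Borel function $F$ on $\mathbb R^d$. We first prove that
\begin{equation}\label{eq:occupation}
\EE F\bigl((\hat O(t_i,a_i))_{i\le d}\bigr)\le\EE F\bigl((O(t_i,a_i))_{i\le d}\bigr).
\end{equation}

\step{Step 1: Finitely many arrivals.}
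Let $W^{y,n}$ be the uncontrolled workload started at $y$, with all arrivals after the $n$-th discarded. For $s\ge0$ and $z\in\mathbb R^d$, put
\[
h_n(s,z;y)=\EE F\Bigl(\Bigl(z_i+\int_0^{(t_i-s)^+}\one_{\{W^{y,n}_r>a_i\}}\dd r\Bigr)_{i\le d}\Bigr).
\]
This function is nondecreasing in $z$ and nonincreasing in $s$. It is also nondecreasing in $n$, because an additional last arrival can only add work.

Let $\ell(s,y,u)\in\mathbb R^d$ have coordinates $\int_0^{u\wedge(t_i-s)^+}\one_{\{y-r>a_i\}}\dd r$. This vector is nondecreasing in $y$ and vanishes at $y=0$. Conditioning on the first arrival gives, for $n\ge1$,
\begin{equation}\label{eq:recursion}
h_n(s,z;y)=\int_0^\infty\lambda e^{-\lambda u}\bigl[Kh_{n-1}(s+u,z+\ell(s,y,u);\cdot)\bigr]\bigl((y-u)^+\bigr)\dd u .
\end{equation}
We claim that $h_n(s,z;\cdot)\in\cS$ for all $n,s,z$. For $n=0$, this holds because the function is nondecreasing. In Steps~2 and~3, we assume the claim for $n-1$ and prove it for $n$.

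\step{Step 2: The empty system.}
We first note that $G_0\prec G_w$ for $w>0$. Let $g\in\cS$, and let $\tilde g$ agree with $g$ except that $\tilde g(0)=G_0g$. Since $Q$ never charges $0$, we have $\tilde g\in\cS$. Condition \textbf{(B)} with $u=w$ gives $G_0g=\tilde g(0)\le G_w\tilde g=G_wg$.

Consequently, for every $w\ge0$,
\begin{equation}\label{eq:empty}
\begin{split}
h_n(s,z;0)&\le\bigl[Kh_{n-1}(s,z;\cdot)\bigr](0)\le G_0h_{n-1}(s,z;\cdot)\\
&\le G_wh_{n-1}(s,z;\cdot)\le G_wh_n(s,z;\cdot).
\end{split}
\end{equation}
The first inequality follows from \eqref{eq:recursion} and monotonicity in $s$. The second and third use the induction hypothesis, with Lemma~\ref{lem:K} and $G_0\prec G_w$ respectively. The last uses monotonicity in $n$. Taking $w=0$ gives $h_n\le Qh_n$ at the origin.

\step{Step 3: A positive workload.}
Let $y\ge w>0$. Split according to whether an arrival occurs before time $w$. By lack of memory,
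\begin{equation}\label{eq:split}
\begin{split}
h_n(s,z;y)={}&\int_0^w\lambda e^{-\lambda u}\bigl[Kh_{n-1}(s+u,z+\ell(s,y,u);\cdot)\bigr](y-u)\,\dd u\\
&+e^{-\lambda w}h_n\bigl(s+w,z+\ell(s,y,w);y-w\bigr).
\end{split}
\end{equation}
Put $k_u=Kh_{n-1}(s+u,z+\ell(s,w,u);\cdot)$, which belongs to $\cS$ by Lemma~\ref{lem:K}, and put $z'=z+\ell(s,w,w)$. In \eqref{eq:split}, take $y=w+S$ with $S\sim G_w$, use $\ell(s,y,\cdot)\ge\ell(s,w,\cdot)$, and take expectations. We obtain
\begin{align*}
\bigl[Qh_n(s,z;\cdot)\bigr](w)
&\ge\int_0^w\lambda e^{-\lambda u}\,\nu_{w,u}k_u\,\dd u+e^{-\lambda w}G_wh_n(s+w,z';\cdot)\\
&\ge\int_0^w\lambda e^{-\lambda u}k_u(w-u)\,\dd u+e^{-\lambda w}h_n(s+w,z';0),
\end{align*}
where the second line uses \textbf{(B)} and \eqref{eq:empty}. By \eqref{eq:split} with $y=w$, the last expression is $h_n(s,z;w)$. This proves the claim.

\step{Step 4: Comparison.}
Fix $N$. For $0\le j\le N$, put
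\[
A_j=\bigl(\hat O(t_i\wedge T_j,a_i)\bigr)_{i\le d},\qquad
\xi_j=h_{N-j}(T_j,A_j;\hat W^x_{T_j}),
\]
and let $\mathcal H_j=\sigma(T_k,\hat W^x_{T_k}:k\le j)$. Because the policy is non-anticipating, $T_{j+1}-T_j$ is exponential with rate $\lambda$ and independent of $\mathcal H_j$. Moreover,
\[
A_{j+1}=A_j+\ell(T_j,\hat W^x_{T_j},T_{j+1}-T_j).
\]
The claim, \eqref{eq:transition} and \eqref{eq:recursion} now give $\EE[\xi_{j+1}\mid\mathcal H_j]\le\xi_j$ for $j<N$. Since $W^{x,N}\le W^x$,
\[
\EE\xi_N\le h_N(0,0;x)\le\EE F\bigl((O(t_i,a_i))_{i\le d}\bigr).
\]
On the event $\{T_N\ge\max_it_i\}$, we have $\xi_N=F((\hat O(t_i,a_i))_{i\le d})$. Letting $N\to\infty$ proves \eqref{eq:occupation}.

\step{Step 5: The coupling.}
By \eqref{eq:occupation} and Lemma~\ref{lem:KKO}, the arrays $\hat O(t,a)$ and $O(t,a)$, indexed by rational $t,a\ge0$, have an ordered coupling. Sample each workload path from its regular conditional law given its array. Occupation times are continuous in $t$ and right-continuous in $a$, so almost surely $\hat O(t,a)\le O(t,a)$ for all $t,a\ge0$.

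For each $t$, the two occupation measures thus have the same total mass $t$ and ordered tails. This gives the inequality for every nondecreasing $\phi$. For the last assertion, take $\phi$ bounded and continuous as well, take expectations, divide by $t$, and let $t\to\infty$. \qed

\section{Conclusion}\label{sec:conclusion}

The balayage order of the loading chain is preserved by every arrival, whatever the joining probability. Admission control is effective when the passage of time preserves this order too. In regular models, this condition is also necessary for effectiveness under all independent deadlines. Under independence, it holds automatically until the system empties, and it continues to hold afterwards exactly when the renewal function is concave.

Two problems remain open here. One is to characterize effectiveness for a single prescribed joining rule, such as exponential patience with a given rate. The other is to find a converse for dependent models with bounded patience, which are not regular.

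\begin{thebibliography}{99}

\bibitem{BBBK}
Bekker, R., Borst, S. C., Boxma, O. J., \& Kella, O. (2004). Queues with workload-dependent arrival and service rates. \textit{Queueing Systems}, \textbf{46}, 537--556.

\bibitem{BJ}
Bodas, S. A., \& Jacobovic, R. (2024). Useful stochastic bounds in time-varying queues with service and patience times having general joint distribution. \textit{arXiv:2406.12745}.

\bibitem{Brown}
Brown, M. (1980). Bounds, inequalities, and monotonicity properties for some specialized renewal processes. \textit{Annals of Probability}, \textbf{8}, 227--240.

\bibitem{JS}
Jacobovic, R., \& Stiebel, D. (2026). When does admission control reduce congestion? A stochastic ordering approach. \textit{arXiv:2607.29439}.

\bibitem{KKO}
Kamae, T., Krengel, U., \& O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. \textit{Annals of Probability}, \textbf{5}, 899--912.

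\bibitem{KR}
K\"opfer, B., \& R\"uschendorf, L. (2021). The martingale comparison method for Markov processes. \textit{Journal of Applied Probability}, \textbf{58}, 164--176.

\bibitem{Lindvall}
Lindvall, T. (2002). Comparisons between certain queuing systems. \textit{Probability in the Engineering and Informational Sciences}, \textbf{16}.

\bibitem{Rost}
Rost, H. (1971). The stopping distributions of a Markov process. \textit{Inventiones Mathematicae}, \textbf{14}, 1--16.

\bibitem{Sonderman}
Sonderman, D. (1979). Comparing multi-server queues with finite waiting rooms, I: Same number of servers. \textit{Advances in Applied Probability}, \textbf{11}, 439--447.

\bibitem{Whitt}
Whitt, W. (1992). Counterexamples for comparisons of queues with finite waiting rooms. \textit{Queueing Systems}, \textbf{10}, 271--278.

\bibitem{Yu}
Yu, Y. (2011). Concave renewal functions do not imply DFR interrenewal times. \textit{Journal of Applied Probability}, \textbf{48}, 583--588.

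\end{thebibliography}
\end{document}
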